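# Adversarial flow networks have exact Elo ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial flow networks (AFlowNets) are game-playing agents trained by self-play, with reward $e^{\lambda}$ for a win and $e^{-\lambda}$ for a loss. We ask what happens when two of them, trained with different values of $\lambda$, play each other. We show that $\lambda$ is an Elo rating. In every finite deterministic game of perfect information, the log-odds that AFlowNet$_\lambda$ beats AFlowNet$_\mu$, averaged over the two seats, are exactly $\lambda-\mu$. We prove that this law characterizes AFlowNets, up to an explicit redundancy among moves. We then show that no averaging is needed on large boards of Hex or $k$-in-a-row: the win probability tends to $1/(1+e^{\mu-\lambda})$, whichever agent starts.

## 1 Introduction

AFlowNets (Jiralerspong et al., 2024) extend generative flow networks to games. In a two-player zero-sum game, their branch-adjusted version has one parameter, the reward scale $\lambda$, and each $\lambda$ determines a unique optimal agent. Jiralerspong et al. compare several values of $\lambda$ by running tournaments and fitting Elo ratings. Their equilibrium theory describes an agent facing a copy of itself, so it does not predict these tournaments.

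There is little reason to expect a simple prediction. Each agent was trained against the wrong opponent, and the result depends on the whole game tree. Moreover, the Elo model is a statistical assumption, which can fail even in transitive populations (Bertrand et al., 2023). Nevertheless, the tournament has a closed form, and the ratings do not depend on the game.

We make four contributions:

1. We prove that the rating difference between AFlowNet$_\lambda$ and AFlowNet$_\mu$ is exactly $\lambda-\mu$, in games with or without draws (§3.1).
2. We prove a converse, which derives the AFlowNet equations from the rating law (§3.2).
3. We show that the first-move advantage vanishes in large symmetric positional games whose random play rarely ends in a photo finish (§3.3). These include Hex and $k$-in-a-row (§4.1).
4. We show that sampling is essential: AFlowNets that always play their most likely move can produce any table of results (§4.2).

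All proofs are in Appendix A.

## 2 Background

### 2.1 Branch-adjusted AFlowNets

**Setting.** A *game* is a finite tree with root $s_0$, terminal states $\mathcal X$, and a partition $\mathcal S_1\sqcup\mathcal S_2$ of the other states according to who moves. The outcome for player 1 is $u:\mathcal X\to\{1,0,-1\}$. Put $\sigma(s)=1$ on $\mathcal S_1$ and $\sigma(s)=-1$ on $\mathcal S_2$.

An *agent* $A$ gives a distribution $A(\cdot\mid s)$ over the children $\mathrm{Ch}(s)$ of every nonterminal state, so it can take either seat. Let $A^{(i)}(x)$ be the product of its probabilities for the moves of player $i$ on the path to $x$. With $A$ as player 1 and $B$ as player 2, the game ends at $x$ with probability $A^{(1)}(x)B^{(2)}(x)$.

**The agents.** Let $A_0$ be the uniformly random agent. For $\lambda\in\mathbb R$, set $Z_\lambda(x)=e^{\lambda u(x)}$ on $\mathcal X$ and

$$
Z_\lambda(s)^{\sigma(s)}=\sum_{s'\in\mathrm{Ch}(s)}A_0(s'\mid s)\,Z_\lambda(s')^{\sigma(s)},\qquad
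A_\lambda(s'\mid s)=A_0(s'\mid s)\left(\frac{Z_\lambda(s')}{Z_\lambda(s)}\right)^{\sigma(s)}. \tag{1}
$$

Then $A_\lambda$ is the optimal branch-adjusted AFlowNet$_\lambda$. In the notation of Jiralerspong et al., $Z_\lambda(s)=B_1(s)F_1(s)$, and the proof of their Proposition 4 gives $B_2(s)F_2(s)=1/Z_\lambda(s)$.

Write $Z_\lambda=Z_\lambda(s_0)$. Multiplying (1) along a path gives their trajectory balance constraint:

$$
Z_\lambda\,\frac{A_\lambda^{(1)}(x)}{A_0^{(1)}(x)}=e^{\lambda u(x)}\,\frac{A_\lambda^{(2)}(x)}{A_0^{(2)}(x)}. \tag{2}
$$

Equations (1) and (2) make sense for any base agent $A_0$ with full support, and Propositions 1 and 2 hold in that generality. Elsewhere $A_0$ is uniform.

### 2.2 Ratings

Consider a family of agents indexed by real numbers. Let $W_{\lambda\mu}$, $D_{\lambda\mu}$ and $L_{\lambda\mu}$ be the probabilities that agent $\lambda$, as player 1, wins, draws and loses against agent $\mu$. In natural units, the Elo model with draws and a seat effect (Elo, 1978; Davidson & Beaver, 1977) is

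$$
\log\frac{W_{\lambda\mu}}{L_{\lambda\mu}}=\lambda-\mu+h,\qquad D_{\lambda\mu}=\nu\sqrt{W_{\lambda\mu}L_{\lambda\mu}}. \tag{3}
$$

The *seat effect* $h$ and the draw parameter $\nu$ are usually fitted constants. We separate them from the ratings through three desiderata.

- **R1. Exact rating differences.** For all $\lambda,\mu$,
$$(W_{\lambda\mu},D_{\lambda\mu},L_{\lambda\mu})\ \propto\ (e^{\lambda-\mu}W_{\mu\lambda},\,D_{\mu\lambda},\,e^{\mu-\lambda}L_{\mu\lambda}).$$
- **R2. Independence of the opening.** R1 holds, with the same ratings, when play starts from any state.
- **R3. No seat effect.** From $s_0$, we have $W_{\lambda\mu}=e^{\lambda-\mu}L_{\lambda\mu}$.

When wins and losses both have positive probability, R1 is equivalent to (3) with $h$ and $\nu$ allowed to depend on the *unordered* pair $\{\lambda,\mu\}$. It then fixes the seat-averaged log-odds of every pair, with no free parameter:

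$$
\frac12\left(\log\frac{W_{\lambda\mu}}{L_{\lambda\mu}}+\log\frac{L_{\mu\lambda}}{W_{\mu\lambda}}\right)=\lambda-\mu. \tag{4}
$$

We call a family satisfying R1 and R2 an *Elo ladder*.

## 3 Results: The reward scale as a rating

### 3.1 AFlowNets form an Elo ladder

Let $P_{\lambda\mu}$ be the law of the terminal state when $A_\lambda$ is player 1 and $A_\mu$ is player 2.

**Proposition 1.** *In any game, put $d=\lambda-\mu$ and $w=\log(Z_\lambda/Z_\mu)$.*

*(a) For every $x\in\mathcal X$,*

$$
P_{\lambda\mu}(x)=e^{d\,u(x)-w}\,P_{\mu\lambda}(x). \tag{5}
$$

*The family $(A_\lambda)_{\lambda\in\mathbb R}$ is an Elo ladder.*

*(b) If $d\ne0$, then*

$$
W_{\lambda\mu}-e^{d}L_{\lambda\mu}=\frac{1-e^{-w}}{1-e^{-d}}. \tag{6}
$$

*(c) If $d\neq 0$ and the game has no draws, then*

$$
W_{\lambda\mu}=\frac1{1+e^{-d}}+\frac{1-e^{-w}}{2\sinh d},\qquad
\frac{W_{\lambda\mu}+L_{\mu\lambda}}2=\frac1{1+e^{-d}}-\frac{\cosh w-1}{2\sinh d}. \tag{7}
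$$

One unit of $\lambda$ is thus worth $400/\ln10\approx173.7$ Elo points in every game. Without draws, the scalars $Z_\lambda$, which each agent learns alone in self-play, determine all matches between distinct agents. Since $A_0$ is arbitrary, an Elo ladder passes through every agent with full support.

**Diminishing returns.** By (7), pooling the win rates of the two seats understates the rating gap unless $Z_\lambda=Z_\mu$. Induction in (1) shows that $e^{-\lambda v}Z_\lambda$ has a finite positive limit as $\lambda\to\infty$, where $v$ is the minimax value. Hence, in a game without draws, $w\to\pm d$ as $\mu\to\infty$ with $d$ fixed, and the pooled win rate tends to $1/2$. This saturation comes entirely from the seat effect, since (4) continues to hold.

### 3.2 Every Elo ladder comes from an AFlowNet

The converse assumes nothing about how the agents are built, not even continuity in the rating.

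**Proposition 2.** *Let $I\subseteq\mathbb R$ be an infinite set containing $0$. Let $(C_\lambda)_{\lambda\in I}$ be an Elo ladder whose member $C_0$ has full support, and define $Z_\lambda,A_\lambda$ by (1) with $A_0=C_0$. Then at every nonterminal state $s$,*

$$
C_\lambda(s'\mid s)=q_\lambda(s'\mid s)\left(\frac{Z_\lambda(s')}{Z_\lambda(s)}\right)^{\sigma(s)},\quad\text{where}\quad
\sum_{s'}\big(q_\lambda-A_0\big)(s'\mid s)\,Z_\mu(s')^{\sigma(s)}=0\ \text{ for all }\mu. \tag{8}
$$

*In particular, $C_\lambda(\cdot\mid s)=A_\lambda(\cdot\mid s)$ whenever the functions $\mu\mapsto Z_\mu(s')^{\sigma(s)}$, $s'\in\mathrm{Ch}(s)$, are linearly independent.*

*In a game without draws, every family of agents satisfying (8) is an Elo ladder. Its win probabilities for $\lambda\ne\mu$ equal those of the AFlowNets, from every state.*

Some freedom in (8) is unavoidable. For example, results cannot reveal how an agent divides its probability between two immediate wins.

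### 3.3 The seat effect vanishes in large positional games

In a fixed game without draws, $Z_\lambda$ is a nonconstant rational function of $e^\lambda$. By (6) and Proposition 2, no infinite ladder through an agent with full support then satisfies R3. We therefore look for R3 in the limit of large boards.

A *symmetric positional game* consists of a board of $m$ cells, a family $\mathcal W_i$ of nonempty winning sets for each player, and a permutation $\theta$ of the cells with $\theta\mathcal W_1=\mathcal W_2$ and $\theta\mathcal W_2=\mathcal W_1$. The players alternately claim a free cell. The first to own one of their winning sets wins. If neither does, the game is drawn.

Let both players move uniformly at random until the board is full, continuing past any win. Let $t_i\in\{1,\dots,m,\infty\}$ be the move at which player $i$ first owns a winning set. A *$K$-photo finish* is the event that $\min(t_1,t_2)<\infty$ and either $|t_1-t_2|\le K$ or $\min(t_1,t_2)\ge m-K$.

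**Proposition 3.** *Consider a sequence of symmetric positional games with $m\to\infty$. Suppose that, for every fixed $K$, the probability of a $K$-photo finish tends to $0$. Then, uniformly for $\lambda,\mu$ in any bounded set,*

$$
Z_\lambda\to1\qquad\text{and}\qquad W_{\lambda\mu}-e^{\lambda-\mu}L_{\lambda\mu}\to0.
$$

*If the probability of a draw under random play also tends to $0$, then $W_{\lambda\mu}\to1/(1+e^{\mu-\lambda})$, with the same uniformity.*

The hypothesis concerns only random play, while the conclusion covers agents any fixed number of Elo points above it. Symmetry alone is not enough: if all sets of $k\le m/2$ cells are winning, player 1 always wins.

The proof expands $Z_\lambda$ in iterated martingale transforms of the outcome of random play. It then shows that exchanging the players asymptotically reverses the sign of every term.

## 4 Applications

### 4.1 Hex and $k$-in-a-row

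**Proposition 4.** *Consider Hex on the $n\times n$ board, or $k$-in-a-row on the $n\times n$ grid with $k\ge2$ fixed. As $n\to\infty$, the probability that AFlowNet$_\lambda$ beats AFlowNet$_\mu$ tends to*

$$
\frac{1}{1+e^{\mu-\lambda}}
$$

*in either seat, uniformly for $\lambda,\mu$ in any bounded set.*

The original Elo formula, with no fitted parameter, is therefore asymptotically exact in these games. The order of limits matters. Every Hex board is a first-player win, so on a fixed board $Z_\lambda\to\infty$ as $\lambda\to\infty$.

### 4.2 Greedy play

In the tournaments of Jiralerspong et al., an AFlowNet plays its most probable move. The results above concern agents that sample their moves, so they do not predict those reported ratings. In fact, greedy agents obey no general law.

**Proposition 5.** *Let $0<\lambda_1<\dots<\lambda_n$ and $M\in\{-1,1\}^{n\times n}$. There is a game with alternating moves and no draws in which, for all $i,j$, greedy AFlowNet$_{\lambda_i}$ as player 1 obtains the outcome $M_{ij}$ against greedy AFlowNet$_{\lambda_j}$.*

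## 5 Related work

**Validity of Elo.** Balduzzi et al. (2018) characterize the win-probability tables that admit Elo ratings, and Bertrand et al. (2023) show that transitivity does not suffice. Both take the table as given. Classical derivations of the logistic law assume a model of performance, such as Gumbel noise (Yellott, 1977). Wu et al. (2019) observe experimentally that the Elo rating of a Go program is nearly linear in a softmax parameter over a limited range. We know of no earlier construction of strategies with exact rating differences in arbitrary game trees, and of no earlier converse.

**Regularized play.** Recursion (1) is a case of the soft minimax recursion of Grau-Moya et al. (2018), who use temperatures to tune playing strength. Their two players solve one joint problem involving both temperatures. Ours are trained separately and know nothing of each other. Constraint (2) is due to Jiralerspong et al. (2024).

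**Borrowed tools.** Exchanging the seats in a product of policies is the cut-and-paste argument of communication complexity (Bar-Yossef et al., 2004), and (5) has the form of the fluctuation theorem of Crooks (1999). Game trees correspond to series-parallel electrical networks (see Jeffery & Kimmel, 2017). In that language, $Z_\lambda\to1$ is analogous to the duality formula of Dykhne (1971), and the series (9) below to the expansion of Eyre & Milton (1999). Alternating turns break the exact duality, and restoring it in the limit is the main work in Proposition 3. Peres et al. (2007) connect Hex to percolation when turns are assigned by coin tosses. Here the turns alternate as usual.

## 6 Discussion

The reward scale of an AFlowNet is its rating, and requiring exact ratings from every position leads back to the AFlowNet equations. Training with (2) relative to an existing stochastic agent therefore specifies an opponent at any desired rating gap from it.

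Our results concern exact optima in games without chance moves or hidden information. Proposition 4 gives no rate of convergence. It remains open how fast $\lambda$ can grow with the size of a Hex board before the first move begins to matter.

## References

- D. Balduzzi, K. Tuyls, J. Perolat, T. Graepel. Re-evaluating evaluation. *NeurIPS*, 2018.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- Q. Bertrand, W. M. Czarnecki, G. Gidel. On the limitations of the Elo, real-world games are transitive, not additive. *AISTATS*, 2023.
- D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.
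- R. R. Davidson, R. J. Beaver. On extending the Bradley–Terry model to incorporate within-pair order effects. *Biometrics*, 1977.
- A. M. Dykhne. Conductivity of a two-dimensional two-phase system. *Sov. Phys. JETP*, 1971.
- A. E. Elo. *The Rating of Chessplayers, Past and Present*. Arco, 1978.
- D. J. Eyre, G. W. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.*, 1999.
- J. Grau-Moya, F. Leibfried, H. Bou-Ammar. Balancing two-player stochastic games with soft Q-learning. *IJCAI*, 2018.
- S. Jeffery, S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 2017.
- M. Jiralerspong et al. Expected flow networks in stochastic environments and two-player zero-sum games. *ICLR*, 2024. arXiv:2310.02779.
- H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
- Y. Peres, O. Schramm, S. Sheffield, D. B. Wilson. Random-turn Hex and other selection games. *Amer. Math. Monthly*, 2007.
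- I-C. Wu, T.-R. Wu, A.-J. Liu, H. Guei, T. Wei. On strength adjustment for MCTS-based programs. *AAAI*, 2019.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychol.*, 1977.

## A Proofs

### A.1 Proof of Proposition 1

By (2),

$$
\frac{P_{\lambda\mu}(x)}{P_{\mu\lambda}(x)}
=\frac{A_\lambda^{(1)}(x)/A_\lambda^{(2)}(x)}{A_\mu^{(1)}(x)/A_\mu^{(2)}(x)}
=\frac{e^{\lambda u(x)}/Z_\lambda}{e^{\mu u(x)}/Z_\mu},
$$

which is (5). Summing over the terminal states with a given outcome yields R1. Recursion (1) restricts to every subtree, which yields R2.

Multiplying (5) by $e^{-du(x)}$ and summing gives $e^{-d}W_{\lambda\mu}+D_{\lambda\mu}+e^dL_{\lambda\mu}=e^{-w}$. Subtracting this from $W_{\lambda\mu}+D_{\lambda\mu}+L_{\lambda\mu}=1$ gives (6).

Without draws, substitute $L_{\lambda\mu}=1-W_{\lambda\mu}$ to get the first formula of (7). Exchanging $\lambda$ and $\mu$ gives $L_{\mu\lambda}=\frac1{1+e^{-d}}+\frac{1-e^{w}}{2\sinh d}$, and the second formula follows. ∎

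### A.2 Proof of Proposition 2

Let $M_{\lambda\mu}(s)$ be the expectation of $e^{(\mu-\lambda)u}$ when play starts at $s$, with $C_\lambda$ as player 1 and $C_\mu$ as player 2. If $\gamma$ is the constant of proportionality in R1 at $s$, then $M_{\lambda\mu}(s)=\gamma$ and $\gamma M_{\mu\lambda}(s)=1$. Hence

$$M_{\lambda\mu}(s)\,M_{\mu\lambda}(s)=1.$$

We prove by induction from the leaves that $M_{\lambda\mu}(s)=Z_\mu(s)/Z_\lambda(s)$ for all $\lambda,\mu\in I$. This holds at terminal states. Assume it for the children of $s$, and put

$$
z_{s'}(\mu)=\left(\frac{Z_\mu(s')}{Z_\mu(s)}\right)^{\sigma(s)},\qquad
q_\lambda(s'\mid s)=\frac{C_\lambda(s'\mid s)}{z_{s'}(\lambda)},\qquad
\Gamma(\lambda,\mu)=\sum_{s'}q_\lambda(s'\mid s)\,z_{s'}(\mu).
$$

Conditioning on the move at $s$ gives

$$
M_{\lambda\mu}(s)=\Gamma(\lambda,\mu)\frac{Z_\mu(s)}{Z_\lambda(s)}\ \text{ if }s\in\mathcal S_1,\qquad
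M_{\mu\lambda}(s)=\Gamma(\lambda,\mu)\frac{Z_\lambda(s)}{Z_\mu(s)}\ \text{ if }s\in\mathcal S_2.
$$

In either case $\Gamma(\lambda,\mu)\Gamma(\mu,\lambda)=1$ on $I\times I$, and we must show that $\Gamma=1$. By (1), $\Gamma(0,\mu)=1$, so also $\Gamma(\lambda,0)=1$.

Each $z_{s'}(\mu)$ is a rational function of $e^\mu$. Thus $\Gamma(\lambda,\mu)=f_\lambda(e^\mu)$ for rational functions $f_\lambda$ that span a finite-dimensional space and satisfy $f_\lambda(1)=1$. For $\mu\in I$,

$$
\frac1{f_\lambda(e^\mu)}=\Gamma(\mu,\lambda)=\sum_{s'}z_{s'}(\lambda)\,q_\mu(s'\mid s).
$$

The restrictions of the functions $1/f_\lambda$ to $e^I$ therefore span a space of dimension at most $|\mathrm{Ch}(s)|$. A rational function is determined by its values on an infinite set, so the $1/f_\lambda$ themselves span a finite-dimensional space.

A finite-dimensional space of rational functions has a common denominator. So there are nonzero polynomials $Q_1,Q_2$ such that $Q_1f_\lambda$ and $Q_2/f_\lambda$ are polynomials for all $\lambda\in I$. Then $Q_1f_\lambda$ divides $Q_1Q_2$. This leaves finitely many possibilities for $f_\lambda$ up to a scalar, and $f_\lambda(1)=1$ fixes the scalar.

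Fix $\mu\in I$. We have shown that $\Gamma(\lambda,\mu)$ takes finitely many values as $\lambda$ ranges over the infinite set $I$. It also equals $1/f_\mu(e^\lambda)$, a rational function of $e^\lambda$. Hence it is constant and equal to $\Gamma(0,\mu)=1$. This completes the induction. It also gives $f_\lambda\equiv1$, which is (8).

Conversely, (8) says that $\Gamma=1$ at every state, so the same induction gives $M_{\lambda\mu}(s)=Z_\mu(s)/Z_\lambda(s)$. Without draws and for $\lambda\neq\mu$, this expectation determines the win probability from $s$, which therefore equals that of the AFlowNets. R1 and R2 follow from Proposition 1, the case $\lambda=\mu$ being trivial. ∎

### A.3 Proof of Proposition 3

Continue every game until the board is full, keeping its outcome. This replaces leaves by subtrees of constant outcome, which changes neither $Z_\lambda$ nor any match result. The terminal states are now the orderings $c=(c_1,\dots,c_m)$ of the cells.

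Expectations and norms refer to a uniformly random ordering, and $\|\cdot\|$ is the $L^2$ norm. We write $f\approx g$ if $\|f-g\|\to0$ along the sequence of games. Define

$$
E_t=\mathbb E[\,\cdot\mid c_1,\dots,c_t],\qquad \Delta_t=E_t-E_{t-1},\qquad T=\sum_{t=1}^m(-1)^{t+1}\Delta_t.
$$

Burkholder (1984) proved that, for $p\ge2$, multiplying the differences of a real martingale by constants in $[-1,1]$ increases its $L^p$ norm by a factor of at most $p-1$. Thus $\|Tg\|_p\le(p-1)\|g\|_p$.

**Step 1: A series for $Z_\lambda$.** Let $X_\lambda=A^{(1)}_\lambda/A^{(1)}_0$ and $Y_\lambda=A^{(2)}_\lambda/A^{(2)}_0$. Both have mean $1$. The martingale $E_tX_\lambda$ moves only at odd times and $E_tY_\lambda$ only at even times. Hence $TX_\lambda=X_\lambda-1$ and $TY_\lambda=1-Y_\lambda$.

Put $S=Z_\lambda X_\lambda+Y_\lambda$ and $\kappa=\tanh(\lambda/2)$. Since $u\in\{1,0,-1\}$, constraint (2) reads $Z_\lambda X_\lambda-Y_\lambda=\kappa uS$. Applying $T$ and $\mathbb E$ to this identity gives

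$$
S=Z_\lambda+1+\kappa\,T(uS),\qquad Z_\lambda-1=\kappa\,\mathbb E[uS].
$$

The operator $g\mapsto\kappa T(ug)$ has $L^2$ norm at most $|\kappa|<1$. Iterating the first equation therefore yields

$$
\frac{Z_\lambda-1}{Z_\lambda+1}=\sum_{j\ge0}\kappa^{j+1}\,\mathbb E g_j,\qquad g_0=u,\quad g_{j+1}=u\,Tg_j, \tag{9}
$$

where $|\mathbb Eg_j|\le1$. Steps 2–5 show that $\mathbb Eg_j\to0$ for each $j$.

**Step 2: Reordering the moves.** For a permutation $\pi$ of the times, let $(U_\pi g)(c)=g(c_{\pi(1)},\dots,c_{\pi(m)})$. We use four involutions:

- For $a\in\{0,1,2\}$, $\pi_a$ swaps $r+1$ and $r+3$ for all $r\equiv a\pmod 3$ with $0\le r\le m-3$.
- $\rho$ swaps $r+1$ and $r+2$ for all even $r$ with $0\le r\le m-2$.

Write $U_a=U_{\pi_a}$ and $(Jg)(c)=g(\theta c_{\rho(1)},\dots,\theta c_{\rho(m)})$. These operators preserve distributions and products.

Call a sequence of functions $g$ *regular* if it is bounded in $L^4$, satisfies $U_ag\approx g$ for $a=0,1,2$, and satisfies $E_{m-K}\,g\approx g$ for every fixed $K$.

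The outcome $u$ is regular. Indeed, $\pi_a$ preserves the owner of each cell and changes each finite $t_i$ by at most $2$, so $U_au=u$ outside a $4$-photo finish. Outside a $K$-photo finish, $u$ equals $u\,\mathbf 1\{\min(t_1,t_2)\le m-K\}$, which is a function of the first $m-K$ moves.

We also have $Ju\approx-u$. Let $c'$ be the ordering used in $J$. At every even time, each player's set in $c'$ is the image under $\theta$ of the other player's set in $c$. So $u(c')=-u(c)$, unless both players first complete a winning set in the same pair of moves, or one of the two games is won at move $m$. In those cases $c$ or $c'$ is a $1$-photo finish, and both orderings are uniform.

**Step 3: The preceding two moves barely affect an increment.** For $r<t$, define the orthogonal projection

$$
\Pi_{r,t}\,g=\mathbb E[g\mid c_1,\dots,c_r,c_t]-E_rg.
$$

Its range lies in that of $E_t-E_r$, and $\Pi_{t-1,t}=\Delta_t$. If $\pi$ preserves $\{1,\dots,r\}$, then

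$$
U_\pi\Pi_{r,t}=\Pi_{r,\pi(t)}U_\pi. \tag{10}
$$

We claim that, for regular $g$ and $\ell\in\{2,3\}$,

$$
\sum_{t=\ell}^m\|\Delta_tg-\Pi_{t-\ell,t}\,g\|^2\to0. \tag{11}
$$

We first control the effect of sampling without replacement. Let $r=t-\ell$. A function in the range of $\Pi_{r,t}$ has the form $\varphi(c_t)$, where $\varphi$ depends on $c_1,\dots,c_r$ and sums to zero over the cells that are free at time $r$. Hence

$$
E_{t-1}\varphi(c_t)=-\frac1{m-t+1}\sum_{r<j<t}\varphi(c_j).
$$

Each $\varphi(c_j)$ has the same norm as $\varphi(c_t)$. So $E_{t-1}\Pi_{r,t}$ and its adjoint $\Pi_{r,t}E_{t-1}$ have operator norm at most $2/(m-t+1)$. Moreover,

$$\Pi_{r,t}\,g-\Pi_{r,t}\Delta_tg=\Pi_{r,t}E_{t-1}(E_{t-1}-E_r)g.$$

Treating $t\le m-K$ and $t>m-K$ separately, we obtain

$$
\sum_{t=\ell}^m\|\Pi_{t-\ell,t}\,g-\Pi_{t-\ell,t}\Delta_tg\|^2\le\frac8{K^2}\|g\|^2+8\|g-E_{m-K-2}\,g\|^2. \tag{12}
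$$

Since $K$ is arbitrary, the left side tends to $0$.

Next, for $r\equiv a\pmod3$, equation (10) gives $\|\Pi_{r,r+3}U_ag\|=\|\Delta_{r+1}g\|$. The projections $\Pi_{r,r+3}$ with $r\equiv a$ are mutually orthogonal, and $U_ag\approx g$. Summing over these $r$ and then over $a$ gives

$$
\sum_{t=3}^m\|\Pi_{t-3,t}\,g\|^2=\sum_{t=1}^{m-2}\|\Delta_tg\|^2+o(1)=\operatorname{Var}g+o(1),
$$

where the last equality uses $E_{m-2}\,g\approx g$. By (12), the same holds with $\Pi_{t-3,t}\Delta_tg$ in place of $\Pi_{t-3,t}\,g$. Pythagoras' theorem now gives

$$
\|\Delta_1g\|^2+\|\Delta_2g\|^2+\sum_{t=3}^m\|\Delta_tg-\Pi_{t-3,t}\Delta_tg\|^2
=\operatorname{Var}g-\sum_{t=3}^m\|\Pi_{t-3,t}\Delta_tg\|^2\to0. \tag{13}
$$

Together with (12), this proves (11) for $\ell=3$.

For $\ell=2$, note that $\Pi_{r,t}\Delta_tg=\mathbb E[\Delta_tg\mid c_1,\dots,c_r,c_t]$, whose distance from $\Delta_tg$ is nonincreasing in $r$. Therefore $\sum_{t\ge2}\|\Delta_tg-\Pi_{t-2,t}\Delta_tg\|^2$ is at most the left side of (13), the term $t=2$ being at most $\|\Delta_2g\|^2$. Applying (12) again proves (11).

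**Step 4: The action of $T$.** Let $\pi$ be one of the four involutions. Partition the times into the intervals of length $2$ or $3$ that $\pi$ reverses by definition, and singletons for the remaining times. Let $r(t)$ be the time just before the interval containing $t$, and set

$$
T_\pi=\sum_{t=1}^m(-1)^{t+1}\Pi_{r(t),t}.
$$

Terms from different intervals act on mutually orthogonal subspaces. Hence $\|T_\pi\|\le3$, and for regular $g$, (11) gives

$$
\|Tg-T_\pi g\|^2\le3\sum_t\|\Delta_tg-\Pi_{r(t),t}\,g\|^2\to0.
$$

Since $\pi_a$ preserves the parity of times, (10) gives $U_aT_{\pi_a}=T_{\pi_a}U_a$. So, for regular $g$,

$$U_aTg\approx U_aT_{\pi_a}g=T_{\pi_a}U_ag\approx T_{\pi_a}g\approx Tg.$$

Also, $T$ commutes with $E_{m-K}$ and has norm at most $3$ on $L^4$. Thus $Tg$ is regular.

The involution $\rho$ reverses parity on each of its pairs. If $m$ is odd, the remaining singleton contributes $\Delta_m=0$, because the last move is forced. Relabelling the cells by $\theta$ commutes with every $\Pi_{r,t}$. Hence $JT_\rho=-T_\rho J$. If $g$ is regular and $Jg\approx-g$, it follows that

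$$JTg\approx JT_\rho g=-T_\rho Jg\approx T_\rho g\approx Tg.$$

**Step 5: Induction.** We show that every $g_j$ is regular and satisfies $Jg_j\approx-g_j$. Step 2 covers $j=0$. If the statement holds for $j$, then $f=Tg_j$ is regular and $Jf\approx f$ by Step 4.

For any $u',f'$ with $|u'|\le1$, $u'\approx u$ and $f'\approx f$,

$$\|u'f'-uf\|\le\|f'-f\|+\|u'-u\|_4\|f\|_4\to0,$$

since $\|u'-u\|_4^4\le4\|u'-u\|^2$. Apply this to the pairs $(U_au,U_af)$, $(E_{m-K}u,E_{m-K}f)$ and $(-Ju,Jf)$. The first two show that $g_{j+1}=uf$ is regular, and the third shows that $Jg_{j+1}\approx-g_{j+1}$.

Since $\mathbb E[Jg_j]=\mathbb Eg_j$, we conclude that $\mathbb Eg_j\to0$.

**Step 6: Conclusion.** Fix $\Lambda>0$ and let $|\lambda|,|\mu|\le\Lambda$. By dominated convergence, the series (9) and its derivative in $\lambda$ tend to $0$ uniformly. The series equals $\tanh(\frac12\log Z_\lambda)$, so $Z_\lambda\to1$ and $\frac{\partial}{\partial\lambda}\log Z_\lambda\to0$ uniformly. Thus $|w|\le o(1)|d|$ in (6), and $W_{\lambda\mu}-e^{\lambda-\mu}L_{\lambda\mu}\to0$ uniformly for $\lambda\ne\mu$. Continuity extends this to $\lambda=\mu$.

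For the last assertion, choose $p>2$ with $(p-1)\tanh(\Lambda/2)<1$. Step 1 gives

$$\|S\|_p\le\frac{Z_\lambda+1}{1-(p-1)|\kappa|}.$$

Since $e^{-\Lambda}\le Z_\lambda\le e^\Lambda$, the nonnegative functions $X_\lambda$ and $Y_\lambda$ are uniformly bounded in $L^p$. By Hölder's inequality,

$$
D_{\lambda\mu}=\mathbb E[X_\lambda Y_\mu\mathbf 1_{u=0}]\le\|X_\lambda\|_p\|Y_\mu\|_p\,D_{00}^{\,1-2/p}\to0.
$$

Hence $W_{\lambda\mu}+L_{\lambda\mu}\to1$, and the limit of $W_{\lambda\mu}$ follows. ∎

### A.4 Proof of Proposition 4

We check the hypotheses of Proposition 3.

**Hex.** Let $\theta$ be the diagonal reflection. On a full board exactly one player has a connection, so there are no draws and exactly one $t_i$ is finite. In a $K$-photo finish, some $c_t$ with $m-K\le t\le m$ therefore lies on a monochromatic path joining opposite sides of the full board.

Fix such a $t$ and a radius $R$. The cell $c_t$ is uniform, so with probability tending to $1$ it is farther than $R$ from the boundary. Given $c_t$, the final colours of the other cells within distance $R$ converge in law to independent fair colours. For large $n$, a crossing path through $c_t$ must reach distance $R$ from it.

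The probability of a $K$-photo finish thus has limit superior at most $(K+1)\alpha(R)$. Here $\alpha(R)$ is the probability that the origin, conditioned to be open, is connected to distance $R$ in site percolation on the triangular lattice at density $1/2$. This model almost surely has no infinite cluster (Kesten, 1982), so $\alpha(R)\to0$ as $R\to\infty$.

**$k$-in-a-row.** Here $\theta$ is the identity, $m=n^2$, and there are at most $4m$ winning lines. Put $N=2\lceil m^{1-1/k}\log m\rceil=o(m)$, and write $(a)_k$ for the falling factorial.

Choose $n\lfloor n/k\rfloor$ disjoint lines. Player 1 owns a given one at time $N$ with probability $(N/2)_k/(m)_k\sim(\log m)^k/m$. These events are pairwise negatively correlated, and their expected number tends to infinity. By Chebyshev's inequality, $t_1\le N$ with probability tending to $1$. So draws and late wins have vanishing probability.

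If $t_1\le N$ and $|t_1-t_2|\le K$, then two disjoint lines are filled by time $N+K$, with their last cells claimed at most $K$ moves apart. There are $O(m^2)$ pairs of lines and $O(N^{2k-1})$ such assignments of times to their $2k$ cells. Each assignment has probability $1/(m)_{2k}$. The total probability is

$$O\big(m^{2-2k}N^{2k-1}\big)=O\big((\log m)^{2k}/N\big)\to0.\qquad∎$$

### A.5 Proof of Proposition 5

Inserting states with one child changes nothing in (1), so we may ignore alternation. For a game $G$ without draws, let $v(G)=(Z_{\lambda_1},\dots,Z_{\lambda_n})$. Let $\mathcal K\subseteq\prod_k[e^{-\lambda_k},e^{\lambda_k}]$ be the closure of the set of these vectors.

The set $\mathcal K$ is convex, since a root owned by player 1 forms any rational convex combination by repeating subgames. Games consisting of one move by player 2 show that $\mathcal K$ contains the curve

$$a\mapsto\Big(\big(ae^{-\lambda_k}+(1-a)e^{\lambda_k}\big)^{-1}\Big)_{k\le n},\qquad 0\le a\le1.$$

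Its coordinates are rational functions with distinct poles, so it lies in no affine hyperplane. Hence $\mathcal K$ has an interior point $z$. For small $\varepsilon>0$, the points $z^{ij}$ defined by

$$z^{ij}_k=z_k\,\frac{1+\varepsilon\mathbf 1_{k=i}}{1+\varepsilon\mathbf 1_{k=j}}$$

are also interior.

Choose a game $H_{ij}$ with $v(H_{ij})$ close to $z^{ij}$, so that its $k$-th coordinate lies strictly between $e^{-\lambda_k}$ and $e^{\lambda_k}$ for every $k$. Let $G_{ij}$ have a root owned by the winner prescribed by $M_{ij}$. Its children are one immediate win for that player and $N$ copies of $H_{ij}$. Every one of the greedy agents takes the immediate win, and $v(G_{ij})\to v(H_{ij})$ as $N\to\infty$.

In the final game, player 1 chooses $i$, player 2 chooses $j$, and $G_{ij}$ is played. Suppose first that $v(G_{ij})=z^{ij}$ exactly. As player 2, the greedy agent $\lambda_k$ minimizes $z_k^{ij}$, so it strictly prefers $j=k$. Its value for the state after move $i$ is

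$$z_k\,\frac{1+\varepsilon\mathbf 1_{k=i}}{1+\varepsilon/n},$$

so as player 1 it strictly prefers $i=k$. These finitely many strict inequalities persist when each $v(G_{ij})$ is close enough to $z^{ij}$. Agents $\lambda_i$ and $\lambda_j$ therefore reach $G_{ij}$, where the outcome is $M_{ij}$. ∎
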